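\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\Sign}{\mathrm{Sign}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\FP}{F^{\mathrm{P}}}
\newcommand{\FL}{F^{\mathrm{L}}}
\newcommand{\Vr}{V^{\mathrm{rand}}}

\begin{document}
\title{A non-smooth proximal framework\\ for minimax strategyproof regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we study regression when each label is supplied by an agent that wants the model to fit this label and may lie to achieve it. Under the absolute loss, lying can be discouraged at no cost in accuracy over any convex model class. Under the squared loss, the optimal multiplicative guarantee deteriorates linearly with the dimension of the class, and the best accuracy attainable with bounded labels has been known only for scalar estimation. We determine it for general convex classes by means of a non-smooth proximal step borrowed from multitask learning over graphs. If the labels lie in $[-1,1]$, the class contains the zero model, and its best member has mean-square error $\eps$, then the resulting group strategyproof mechanism has error at most $\sqrt{\eps}$, whatever the dimension. We show that no group strategyproof mechanism has a better dimension-free guarantee, for any value of $\eps$. More generally, for the loss $|\cdot|^p$ and classes of dimension $M$, the minimax error is $\min\{(M+1)^{p-1}\eps,\eps^{1/p}\}$. This holds exactly when the first term is the smaller one, and up to an additive $1/(M+1)$ otherwise. Allowing randomization, and guarding only against individual lies, gains at most a factor that depends on $p$ alone. Finally, we show that the proximal mechanism is the limit of best-response dynamics, and we illustrate it on multitask graphs.
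\end{abstract}

\begin{IEEEkeywords}
Strategyproof regression, mechanism design without money, non-smooth regularization, proximal operator, multitask graph, Lewis weights, minimax error.
\end{IEEEkeywords}

\section{Introduction}
Learning systems are increasingly trained on data provided by parties that have a stake in the result. Store managers report the demand from which their own deliveries will be predicted, and hospitals report the needs from which their own budgets will be derived. Since the model ties the predictions together, most participants receive a value that differs from the one they reported. Under least squares, a participant can reduce this difference simply by exaggerating, and the learner ends up fitting data that nobody believes.

\emph{Strategyproof} regression seeks learning rules, called \emph{mechanisms}, under which such lies never help, without resorting to payments~\cite{perote,dekel,chen}. Dekel, Fischer, and Procaccia~\cite{dekel} showed that minimizing the absolute loss over any convex class resists manipulation, even by coalitions. They also showed that empirical risk minimization loses this property under superlinear losses, such as the squared loss. This raises the question of how much accuracy must then be given up.

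For constant models, the median is within a factor $2^{p-1}$ of the optimum under the loss $|\cdot|^p$, and no deterministic strategyproof rule does better~\cite{feldman,feigenbaum}. For the squared loss and classes of dimension $M$, the optimal factor was recently shown to be $M+1$~\cite{huang}. This answer is discouraging for kernel methods, shape-constrained models, and personalized models, whose dimension is comparable to the number of agents. In most applications, however, the labels have a known range. For constant models, Caragiannis, Procaccia, and Shah~\cite{caragiannis} found the mechanisms that best exploit this knowledge, and these differ from the median. To the best of our knowledge, the corresponding problem for regression has remained open.

Our solution comes from multitask learning over graphs~\cite{nassif2020}. Zgheib, Calatroni, Antonini, and Nassif~\cite{zgheib}, building on~\cite{nassif2016}, let each agent combine the estimates of its neighbors through the proximal operator of a weighted sum of absolute values. Two features of this step matter to us. Its closed form shows that a received value either coincides with the output or acts on it only through the side on which it lies. Moreover, the step selects a subgradient whose size is bounded regardless of the received values, which is the basis of the stability analysis in~\cite{zgheib}. Incentives are not considered in these works. Nevertheless, the first feature makes exaggeration useless and, as we shall see, the second limits the price paid for this protection.

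In this paper, we apply such a step to the reports of strategic agents. With the right balance between its quadratic and non-smooth parts, it turns a best possible mean-square error $\eps$ into an error of at most $\sqrt{\eps}$ in every dimension, and we prove that this curve is optimal at each of its points. We treat all the losses $|\cdot|^p$ with $p>1$, and we also identify the regime in which a small dimension allows for better accuracy.

\noindent\textbf{Notation.} The $k$-th entry of a vector $w$ is $w_k$, its $\ell_p$-norm is $\|w\|_p$, and $\one$ is the all-one vector. We write $x_+=\max\{x,0\}$. The set $\Sign(x)$ is $\{1\}$ if $x>0$, $\{-1\}$ if $x<0$, and $[-1,1]$ if $x=0$. The exponent $p>1$ is fixed, $q=p/(p-1)$, and $\varphi$ is the derivative of $|x|^p/p$, which is strictly increasing. Finally, $\prox_{g}(v)$ is the minimizer of $g(w)+\frac12\|w-v\|_2^2$.

\section{Problem formulation and proximal-based mechanisms}
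\subsection{Problem formulation}
We consider $K$ agents, where agent $k$ holds a private label $y_k\in[-1,1]$. Any other bounded interval reduces to this one by an affine change of units. The learner chooses a vector $w\in\mathbb{R}^K$, whose entry $w_k$ is the prediction for agent $k$, and would like to minimize:
\begin{equation}
\label{eq: global}
J(w;y)+R(w),\qquad J(w;y)\triangleq\frac1K\sum_{k=1}^K|w_k-y_k|^p .
\end{equation}
The function $R$ carries all the public information, such as the features of the agents or the graph that links them.

\begin{assumption}(Conditions on the regularizer).
\label{ass: R}
The function $R:\mathbb{R}^K\to[0,\infty]$ is convex and lower semicontinuous, and $R(0)=0$.\hfill\qed
\end{assumption}

The convex graph co-regularizers of~\cite{zgheib} satisfy this assumption. So does the function equal to $0$ on a closed convex set $\cC\ni0$ and to $\infty$ elsewhere. We call such a set a \emph{class}, and its \emph{dimension} is that of its linear span. For instance, linear regression with $M$ parameters corresponds to a subspace of dimension at most $M$. Given a class, we write:
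\begin{equation}
J^o(y)\triangleq\min_{v\in\cC}J(v;y).
\end{equation}

\begin{assumption}(Conditions on the preferences).
\label{ass: U}
Agent $k$ maximizes a bounded continuous utility $U_k(w_k)$ that is strictly increasing on $(-\infty,y_k]$ and strictly decreasing on $[y_k,\infty)$. The utility is otherwise arbitrary, and is unknown to the learner.\hfill\qed
\end{assumption}

A mechanism $F$ maps the reported labels, which must lie in $[-1,1]$, to a possibly random vector at which $R$ is finite. It is \emph{strategyproof} if:
\begin{equation}
\label{eq: SP}
\expec\, U_k(F_k(y))\geq\expec\, U_k(F_k(y'))
\end{equation}
whenever $y$ and $y'$ differ only in entry $k$ and $U_k$ is a utility with peak $y_k$. A deterministic mechanism is \emph{group strategyproof} if, whatever the labels and utilities, no coalition can change its reports so that none of its members loses and at least one gains~\cite{dekel,chen}. Group strategyproof mechanisms, and lotteries over them, satisfy~\eqref{eq: SP}.

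For $M\geq1$ and $0<\eps\leq1$, our objective is to find:
\begin{equation}
\label{eq: V}
V(M,\eps)\triangleq\sup_{K,\,\cC}\ \inf_{F}\ \sup_{y:\,J^o(y)\leq\eps}J(F(y);y),
\end{equation}
where $\cC$ ranges over the classes of dimension at most $M$, and $F$ over the group strategyproof mechanisms for $\cC$. Larger values of $\eps$ are not needed, since $J^o(y)\leq J(0;y)\leq1$. We write $V(\infty,\eps)$ when the dimension is unrestricted. By letting $F$ range over all strategyproof mechanisms, and by using the expected cost, we obtain a second quantity $\Vr(M,\eps)\leq V(M,\eps)$.

\subsection{Proximal-based mechanisms}
Consider first the squared loss. We propose to perform a single proximal step, from the center of the label range and with unit step-size:
\begin{equation}
\label{eq: prox}
\FP(y)=\prox_{g_y}(0),\qquad g_y(w)\triangleq\|w-y\|_1+KR(w).
\end{equation}
To cover every $p>1$, we introduce for $b\in[-1,1]$ the non-smooth loss:
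\begin{equation}
f(x;b)\triangleq\frac1p\begin{cases}(1+x)^p-(1+b)^p,&\text{if }x\geq b,\\ (1-x)^p-(1-b)^p,&\text{if }x\leq b,\end{cases}
\end{equation}
and we define the \emph{proximal mechanism} by:
\begin{equation}
\label{eq: P}
\FP(y)\triangleq\arg\min_w\ \frac1K\sum_{k=1}^Kf(w_k;y_k)+R(w).
\end{equation}
The loss $f(\cdot;b)$ is strictly convex and coercive, so that the minimizer exists and is unique. For $p=2$, we have $f(x;b)=|x-b|+\frac12(x^2-b^2)$, and~\eqref{eq: P} reduces to~\eqref{eq: prox}. For every $p$, the label enters the subdifferential only through a sign:
\begin{equation}
\label{eq: subdiff}
\partial_x f(x;b)=\left\{\varphi(x-u):\ u\in\Sign(b-x)\right\}.
\end{equation}

For a class $\cC$ of small dimension $M\geq1$, we shall also use a weighted sum of absolute values. Let $x_1^\top,\ldots,x_K^\top$ be the rows of a $K\times M$ matrix whose columns form a basis of the span of $\cC$. By Lewis' theorem~\cite{lewis,cohen}, there exist weights $\tau_k$, equal to zero if $x_k=0$ and positive otherwise, such that:
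\begin{equation}
\label{eq: lewis}
\tau_k^{2/p}=x_k^\top\Big(\sum_{\ell:\,x_\ell\neq0}\tau_\ell^{1-2/p}x_\ell x_\ell^\top\Big)^{-1}x_k .
\end{equation}
The \emph{Lewis-weighted mechanism} $\FL(y)$ returns the point of smallest Euclidean norm in the non-empty compact convex set:
\begin{equation}
\label{eq: L}
\arg\min_{w\in\cC}\ \sum_{k=1}^K\tau_k^{1-1/p}\,|w_k-y_k| .
\end{equation}
Neither mechanism requires knowledge of $\eps$.

\subsection{Related work and contributions}
Chen \emph{et al.}~\cite{chen} proved that weighted absolute losses with a convex regularizer give group strategyproof mechanisms, which covers~\eqref{eq: prox} and~\eqref{eq: L}. Absolute values are also used for their incentive properties in~\cite{farhadkhani}, and Moulin~\cite{moulin2017} constructed a different group strategyproof rule for convex feasible sets. Regarding accuracy, the closest work is that of Huang \emph{et al.}~\cite{huang}. They introduced~\eqref{eq: L} for $p=2$, where the $\tau_k$ are the leverage scores, and showed that its factor $M+1$ is optimal, even among lotteries over strategyproof mechanisms. Hossain and Shah~\cite{hossain} studied ordinary $\ell_p$ regression with bounded reports. They showed that its equilibrium outcome is unique and is a strategyproof function of the labels, and they analyzed its multiplicative loss in accuracy, which no constant bounds. In their setting, this outcome coincides with~\eqref{eq: P}, up to a scaling of the regularizer (see Sec.~\ref{sec: implementation}). Relative to these works, our contributions are the following:
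\begin{itemize}
\item First, we show that $V(\infty,\eps)=\eps^{1/p}$ for all $\eps$ and $p$, and that the single mechanism~\eqref{eq: P} attains this value. When $\cC\subset[-1,1]^K$, the weaker bound $2^{p-1}\eps^{1/p}$ follows at once from~\cite{dekel}, because $|e|^p\leq2^{p-1}|e|$ for $|e|\leq2$. That argument does not apply to linear regression, where the rules of~\cite{dekel,huang} have no dimension-free guarantee (see Example~\ref{ex: hyperplane}).
\item Second, we prove that~\eqref{eq: L} has the factor $(M+1)^{p-1}$ and that this factor is optimal. The cases $p=2$ and of constant models are due to~\cite{huang} and~\cite{feigenbaum}, respectively. We locate the transition between the two regimes at $\eps=(M+1)^{-p}$.
\item Finally, we show that $\Vr$ and $V$ agree up to a factor that depends only on $p$, and that best-response dynamics in ordinary $\ell_p$ regression converge to~\eqref{eq: P}.
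\end{itemize}

\section{Incentives and accuracy of the mechanisms}
\label{sec: upper}
In this section, we establish the upper bounds on~\eqref{eq: V}. We begin with the incentives, for which we adapt the argument of~\cite{dekel,chen}.

\begin{theorem}(Group strategyproofness).
\label{th: GSP}
Under Assumptions~\ref{ass: R} and~\ref{ass: U}, the mechanisms $\FP$ and $\FL$ are group strategyproof.
\end{theorem}
\begin{proof}
Let $w$ and $w'$ be the outputs for the true labels $y$ and for reports $y'$, and assume that no agent with $y'_k\neq y_k$ is worse off at $w'$. It suffices to show that $d\triangleq w'-w$ is zero. Suppose that it is not. For $t\in[0,1]$, let $\Phi(t)$ and $\Psi(t)$ be the objectives minimized by the mechanism for $y$ and for $y'$, evaluated at $w+td$. Both functions are finite and convex.

Consider an agent with $y_k'\neq y_k$ and $d_k>0$. Since it is not worse off, we have $y_k>w_k$. By~\eqref{eq: subdiff}, the right derivative of $f(\cdot;b)$ at $w_k$ is $\varphi(w_k-1)$ if $b>w_k$, and $\varphi(w_k+1)$ otherwise. It is therefore smallest for the true label. The same holds for $|\cdot-b|$, and the case $d_k<0$ is symmetric. All the remaining terms of $\Phi$ and $\Psi$ are either identical or constant in $t$. Since $\Phi$ is minimized at $0$, the right derivatives satisfy:
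\begin{equation}
\label{eq: derivatives}
0\leq\Phi'(0^+)\leq\Psi'(0^+).
\end{equation}
Thus, $\Psi$ is minimized at $0$. It is also minimized at $1$, so it is constant. For $\FP$, this contradicts strict convexity.

For $\FL$, it shows that $w$ is also a minimizer for $y'$, so that $\|w'\|_2<\|w\|_2$. Moreover, \eqref{eq: derivatives} gives $\Phi'(0^+)=0$. Since $\Phi$ is piecewise linear, $w+td$ is a minimizer for $y$ when $t>0$ is small. Its norm is smaller than that of $w$, which contradicts the choice of $w$.
\end{proof}

As in~\cite{zgheib}, we study accuracy by identifying the subgradient selected by the proximal step and bounding its size. In our case, individual entries of this subgradient can be large, but a sharp bound holds on average over the agents.

\begin{theorem}(Dimension-free accuracy).
\label{th: root}
Under Assumption~\ref{ass: R}, for all $y\in[-1,1]^K$ and $v\in\mathbb{R}^K$, the output $w=\FP(y)$ satisfies:
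\begin{equation}
\label{eq: oracle}
\boxed{J(w;y)+R(w)\leq J(v;y)^{1/p}+R(v)}
\end{equation}
In particular, for every class, $J(w;y)\leq J^o(y)^{1/p}$.
\end{theorem}
\begin{proof}
By~\eqref{eq: subdiff}, the optimality condition of~\eqref{eq: P} states that there are vectors $u$ and $g$ with:
\begin{equation}
\label{eq: optimality}
u_k\in\Sign(y_k-w_k),\quad g_k=\varphi(w_k-u_k),\quad -\frac{g}{K}\in\partial R(w).
\end{equation}
The last two relations say that $w$ is the solution of:
\begin{equation}
\label{eq: ERM}
w(u)\triangleq\arg\min_{z}\ \frac1{pK}\|z-u\|_p^p+R(z).
\end{equation}
By comparing with $z=0$, and by using $R(w)\geq0=R(0)$, we get:
\begin{equation}
\label{eq: bounded}
\|g\|_q^q=\|w-u\|_p^p\leq\|u\|_p^p\leq K.
\end{equation}
If $w_k\neq y_k$, then $u_k=\pm1$ and the label $y_k$ lies between $w_k$ and $u_k$. Hence, for every $k$:
\begin{equation}
\label{eq: between}
|w_k-y_k|^p\leq g_k(w_k-y_k).
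\end{equation}
We can now write:
\begin{align}
J(w;y)+R(w)&\overset{\text{(a)}}{\leq}\frac1Kg^\top(w-y)+\frac1Kg^\top(v-w)+R(v)\notag\\
&=\frac1Kg^\top(v-y)+R(v)\notag\\
&\overset{\text{(b)}}{\leq}K^{-1/p}\|v-y\|_p+R(v),
\end{align}
where (a) uses~\eqref{eq: between} and the subgradient inequality for $R$, and (b) uses H\"older's inequality and~\eqref{eq: bounded}. This is~\eqref{eq: oracle}.
\end{proof}

\begin{theorem}(Accuracy in dimension $M$).
\label{th: lewis}
For every class of dimension $M\geq1$ and every $y\in\mathbb{R}^K$, it holds that:
\begin{equation}
J(\FL(y);y)\leq(M+1)^{p-1}J^o(y).
\end{equation}
\end{theorem}
\begin{proof}
Agents with $x_k=0$ have the same loss under all models in $\cC$, and can be ignored. Multiplying~\eqref{eq: lewis} by $\tau_k^{1-2/p}$ and summing gives $\sum_k\tau_k=M$. Let $w=\FL(y)$, take any $v\in\cC$ with $v\neq w$, and define:
\begin{equation}
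e_k\triangleq\frac{\lambda(y_k-w_k)}{\tau_k^{1/p}},\qquad d_k\triangleq\frac{\lambda(w_k-v_k)}{\tau_k^{1/p}},
\end{equation}
where $\lambda>0$ is chosen so that $\max_k|d_k|=M$. We have $w_k-v_k=x_k^\top\xi$ for some $\xi\in\mathbb{R}^M$. The Cauchy--Schwarz inequality and~\eqref{eq: lewis} therefore give $d_k^2\leq\sum_\ell\tau_\ell d_\ell^2$ for all $k$, so that:
\begin{equation}
\label{eq: moment2}
\sum_k\tau_k(d_k^2-M)\geq M^2-M^2=0.
\end{equation}
The optimality condition of~\eqref{eq: L} provides $\sigma_k\in\Sign(e_k)$ with:
\begin{equation}
\label{eq: moment1}
\sum_k\tau_k\sigma_kd_k=\lambda\sum_k\tau_k^{1-1/p}\sigma_k(w_k-v_k)\geq0.
\end{equation}
Let $\beta\triangleq(p-1)/(M+1)$. We show in Appendix~\ref{app: scalar} that, for all $e\in\mathbb{R}$, $\sigma\in\Sign(e)$, and $|d|\leq M$:
\begin{equation}
\label{eq: scalar}
|e+d|^p-\frac{|e|^p}{(M+1)^{p-1}}\geq\big(1+\beta(M-1)\big)\sigma d+\beta(d^2-M).
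\end{equation}
We apply~\eqref{eq: scalar} to each agent and sum with the weights $\tau_k$. The right-hand side is non-negative by~\eqref{eq: moment2} and~\eqref{eq: moment1}. The left-hand side equals $\lambda^p\big(\|y-v\|_p^p-(M+1)^{1-p}\|y-w\|_p^p\big)$, which proves the claim.
\end{proof}

\section{Minimax error of strategyproof regression}
We now show that the guarantees of Sec.~\ref{sec: upper} are optimal. Throughout this section, we write:
\begin{equation}
n\triangleq M+1,\qquad\theta\triangleq\eps^{1/p},\qquad s\triangleq n\theta,
\end{equation}
so that Theorems~\ref{th: GSP}--\ref{th: lewis} give $V(M,\eps)\leq B(M,\eps)$, where:
\begin{equation}
\label{eq: B}
B(M,\eps)\triangleq\min\big\{(M+1)^{p-1}\eps,\ \eps^{1/p}\big\}=\frac{\min\{s^p,s\}}{n}.
\end{equation}
The lower bounds use $K=n$ agents and the class:
\begin{equation}
\cC_0\triangleq\{w\in\mathbb{R}^n:\ \one^\top w=0\},
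\end{equation}
or a subset of it. This linear regression problem with $M$ parameters is a version of Sprumont's division problem~\cite{sprumont}. Any $y$ with $\one^\top y=s$ has $J^o(y)\leq\eps$, because $y-\theta\one\in\cC_0$. We also rely on the following form of the classical \emph{uncompromisingness} property~\cite{border,ehlers}.

\begin{lemma}(Insensitivity to exaggeration).
\label{lem: invariance}
Let $F$ be strategyproof, and let $y$ and $y'$ differ only in entry $k$. Then:
\begin{equation}
\label{eq: invariance}
\prob[F_k(y)<t]=\prob[F_k(y')<t],\qquad\forall\, t\leq\min\{y_k,y_k'\}.
\end{equation}
If $F$ is deterministic, $F_k(y)<y_k$, and $F_k(y)\leq y_k'$, then $F_k(y')=F_k(y)$. If $F$ is moreover group strategyproof, then $F(y')=F(y)$.
\end{lemma}
\begin{proof}
For $\delta>0$, the function $\min\{1,(1+(x-t)/\delta)_+\}+\delta e^{-|x-y_k|}$ is a utility with peak $y_k$. Using it in~\eqref{eq: SP} and letting $\delta\to0$ gives $\prob[F_k(y)\geq t]\geq\prob[F_k(y')\geq t]$. Exchanging $y$ and $y'$ proves~\eqref{eq: invariance}.

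For the second claim, if $F_k(y)<y_k'$, we apply~\eqref{eq: invariance} at $t=F_k(y)$ and just above it. If $F_k(y)=y_k'$, an agent with label $y_k'$ obtains its peak by reporting $y_k$, so it must also obtain it by telling the truth.

Finally, suppose that $F_\ell(y')\neq F_\ell(y)$ for some $\ell\neq k$. Give agent $\ell$ a utility that takes different values at these two points. Since the prediction of agent $k$ does not change, the coalition $\{k,\ell\}$ can manipulate either from $y$ to $y'$ or from $y'$ to $y$.
\end{proof}

\subsection{Group strategyproof mechanisms}
\begin{theorem}(Minimax error).
\label{th: minimax}
For all $p>1$, $M\geq1$, and $0<\eps\leq1$:
\begin{equation}
\label{eq: minimax}
\frac{\lfloor s\rfloor+(s-\lfloor s\rfloor)^p}{M+1}\leq V(M,\eps)\leq B(M,\eps).
\end{equation}
The two bounds coincide when $s\leq1$ or $s$ is an integer, and they always differ by less than $1/(M+1)$. Consequently:
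\begin{equation}
\label{eq: main}
\boxed{V(\infty,\eps)=\eps^{1/p}}
\end{equation}
These statements remain true if only linear classes are allowed in~\eqref{eq: V}.
\end{theorem}
\begin{proof}
It remains to prove the lower bound in~\eqref{eq: minimax}. Let $F$ be group strategyproof for $\cC_0$, and let $w=F(\theta\one)$. We shall concentrate the residual on a few agents without changing the output or the sum of the labels.

Number the agents so that $w_1\leq\cdots\leq w_n$, and let $m$ be the number of entries smaller than $\theta$. We have $m\geq1$, since $w_1\leq0$. For $k\leq m$, let $c_k\triangleq\max\{w_k,-1\}<\theta$. We construct $y$ as follows. For $k>m$, we keep $y_k=\theta$. For $k\leq m$, we start from $y_k=c_k$ and raise $y_1,y_2,\ldots$ successively up to $1$, stopping when the first $m$ labels sum to $m\theta$. Thus, $\one^\top y=s$, and there is an index $j\leq m$ such that $y_k=1$ for $k<j$ and $y_k=c_k$ for $j<k\leq m$. Changing the reports from $\theta\one$ to $y$ one at a time, Lemma~\ref{lem: invariance} gives $F(y)=w$.

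Let $e_k\triangleq y_k-w_k\geq0$ for $k\leq m$, let $e_k\triangleq0$ for $k>m$, and let $E_i\triangleq e_1+\cdots+e_i$. We have:
\begin{equation}
E_m=\sum_{k=1}^m(\theta-w_k)\geq\sum_{k=1}^n(\theta-w_k)=s.
\end{equation}
We claim that:
\begin{equation}
\label{eq: majorization}
E_i\geq\min\{i,s\},\qquad i=1,\ldots,n.
\end{equation}
This is clear for $i\geq m$. For $i<m$, there are three cases.
\begin{itemize}
\item If $i<j$, then $E_i=i-\sum_{k\leq i}w_k\geq i$, because the $i$ smallest entries of a zero-sum vector have a non-positive sum.
\item If $i\geq j$ and $w_{i+1}\geq-1$, then $e_k=0$ for all $k>i$, so that $E_i=E_m\geq s$.
\item If $i\geq j$ and $w_{i+1}<-1$, then $\sum_{k\leq i}y_k=m\theta-\sum_{i<k\leq m}c_k\geq0$ and $w_k<-1$ for $k\leq i$, so that $E_i\geq i$.
\end{itemize}
Now let $b_k\triangleq\min\{k,s\}-\min\{k-1,s\}$. This sequence is non-increasing, and $b_{n+1}=0$. By convexity, summation by parts, and~\eqref{eq: majorization}:
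\begin{align}
&\sum_{k=1}^n(e_k^p-b_k^p)\geq p\sum_{k=1}^nb_k^{p-1}(e_k-b_k)\notag\\
&\qquad=p\sum_{i=1}^n\big(b_i^{p-1}-b_{i+1}^{p-1}\big)\big(E_i-\min\{i,s\}\big)\geq0.
\end{align}
Hence, $nJ(F(y);y)\geq\sum_kb_k^p=\lfloor s\rfloor+(s-\lfloor s\rfloor)^p$, while $J^o(y)\leq\eps$. This proves~\eqref{eq: minimax}. Letting $M\to\infty$, and using Theorem~\ref{th: root} for the upper bound, gives~\eqref{eq: main}.
\end{proof}

\begin{corollary}(Minimax excess cost).
\label{cor: regret}
Under Assumption~\ref{ass: R}, the cost~\eqref{eq: global} of $\FP(y)$ exceeds its minimum by at most $(p-1)p^{-p/(p-1)}$. No smaller constant can be guaranteed over all classes by group strategyproof mechanisms. For $p=2$, the constant is $1/4$, and it is optimal among all deterministic strategyproof mechanisms.
\end{corollary}
\begin{proof}
The constant is the maximum of $\theta-\theta^p$ over $\theta\geq0$, which is attained in $(0,1)$. The first two claims thus follow from~\eqref{eq: oracle} and~\eqref{eq: main}. For the last one, take $M=1$ and $\eps=1/4$. On $\cC_0$, either prediction determines the other, so the last conclusion of Lemma~\ref{lem: invariance} holds for every deterministic strategyproof mechanism. The preceding proof then yields a cost of at least $1/2$.
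\end{proof}

For labels in $[0,1]$, the constant $1/4$ becomes $1/16$, which is the limiting value for scalar estimation found in~\cite{caragiannis}. Under the squared loss, therefore, no convex class and no multitask graph has a larger minimax excess cost than the estimation of a single number.

\subsection{Randomized strategyproof mechanisms}
Under~\eqref{eq: SP} alone, an agent may alter the predictions of the others without altering its own, and the previous argument no longer applies. We replace it by counting arguments that use only~\eqref{eq: invariance}.

\begin{theorem}(Limits of randomization).
\label{th: random}
Let $\kappa_p\triangleq\min\{1/3,2^{-p}\}/(p+1)$. For all $M\geq1$ and $0<\eps\leq1$:
\begin{equation}
\label{eq: random1}
\Vr(M,\eps)\geq\kappa_pB(M,\eps),\qquad\Vr(\infty,\eps)\geq\frac{\eps^{1/p}}{p+1}.
\end{equation}
Moreover, if $s\leq1$ and $N\triangleq\lfloor1/s\rfloor$, then the linear class $\cC_0$ gives:
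\begin{equation}
\label{eq: random2}
\Vr(M,\eps)\geq\frac{N}{N+M}\,(M+1)^{p-1}\eps .
\end{equation}
Since $N\to\infty$ as $\eps\to0$, the factor in Theorem~\ref{th: lewis} is optimal among all strategyproof mechanisms.
\end{theorem}
\begin{proof}
We start with~\eqref{eq: random1}. Fix $a\in(0,1]$ and an integer $1\leq j\leq n-1$ such that $a(j+1)\leq s$. Let $b\triangleq a(j+1)/n\leq\theta$, and consider the class:
\begin{equation}
\cC\triangleq\{w\in\cC_0:\ w_k\geq-b\ \text{for all }k\}.
\end{equation}
For a set $S$ of agents, let $y^S$ be equal to $a$ on $S$ and to $0$ elsewhere. If $|S|\in\{j,j+1\}$, then $y^S-(a|S|/n)\one\in\cC$, so that $J^o(y^S)\leq\eps$. Let $F$ be strategyproof, and let $a^p\Lambda$ be the largest value of $\expec\|F(y^S)-y^S\|_p^p$ over these sets.

An agent with label $a$ and a negative prediction has a loss of at least $a^p$. Hence, $\sum_{k\in T}\prob[F_k(y^T)<0]\leq\Lambda$ when $|T|=j+1$. By~\eqref{eq: invariance} with $t=0$, we have $\prob[F_k(y^S)<0]=\prob[F_k(y^{S\cup\{k\}})<0]$ for $k\notin S$. Therefore:
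\begin{equation}
\sum_{|S|=j}\ \sum_{k\notin S}\prob[F_k(y^S)<0]\leq\binom{n}{j+1}\Lambda .
\end{equation}
For some $S$ of size $j$, the inner sum is thus at most $\frac{n-j}{j+1}\Lambda$. For this set, the constraints defining $\cC$ give:
\begin{equation}
\expec\sum_{k\in S}F_k(y^S)=-\expec\sum_{k\notin S}F_k(y^S)\leq b\,\frac{n-j}{j+1}\Lambda\leq a\Lambda .
\end{equation}
Applying $|a-x|^p\geq a^p-pa^{p-1}x$ to the agents in $S$, we obtain $\Lambda\geq j-p\Lambda$. It follows that:
\begin{equation}
\Vr(M,\eps)\geq\frac{a^pj}{(p+1)n}.
\end{equation}
If $s<2$, we take $j=1$ and $a=s/2$. If $s\geq2$, we take $a=1$ and $j=\lfloor s\rfloor-1\geq s/3$. By~\eqref{eq: B}, this proves the first inequality in~\eqref{eq: random1}. The second follows because $j/n\to\theta$ as $M\to\infty$.

We now prove~\eqref{eq: random2}. Let $h\triangleq s(1-1/p)$ and $c\triangleq(s-Nh)/n$. For $i\in\{N-1,N\}$, let $Y_i$ be the set of vectors $c\one+h\nu$, where $\nu$ has non-negative integer entries that sum to $i$. These vectors lie in $[-1,1]^n$, because $s\leq1$ and $Nh\leq1$. Their entries sum to $s$ in $Y_N$, and to $s/p$ in $Y_{N-1}$. Moreover, $|Y_i|=\binom{i+M}{M}$.

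Let $F$ be strategyproof for $\cC_0$. Take $y'\in Y_{N-1}$ and an agent $k$, and let $y\in Y_N$ be obtained by adding $h$ to $y_k'$. The tangent to $|x|^p$ at $s$ gives $|x|^p\geq ps^{p-1}(x-h)_+$, so that:
\begin{align}
\expec|y_k-F_k(y)|^p&\geq ps^{p-1}\,\expec\big(y_k'-F_k(y)\big)_+\notag\\
&=ps^{p-1}\,\expec\big(y_k'-F_k(y')\big)_+,
\label{eq: hinge}
\end{align}
where the equality follows by integrating~\eqref{eq: invariance} over $t\leq y_k'$. Since $F(y')\in\cC_0$, we have $\sum_k(y_k'-F_k(y'))_+\geq s/p$. The map $(y',k)\mapsto(y,k)$ is injective, so summing~\eqref{eq: hinge} yields:
\begin{equation}
\sum_{y\in Y_N}\expec\|y-F(y)\|_p^p\geq|Y_{N-1}|\,s^p .
\end{equation}
Finally, $|Y_{N-1}|/|Y_N|=N/(N+M)$ and $s^p/n=(M+1)^{p-1}\eps$, which gives~\eqref{eq: random2}.
\end{proof}

\section{Implementation and examples}
\label{sec: implementation}
\subsection{Best-response dynamics}
Suppose that the learner ignores incentives, collects reports $u\in[-1,1]^K$, and publishes the ordinary fit $w(u)$ defined in~\eqref{eq: ERM}. We say that agent $k$ \emph{responds} when it changes its report so that:
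\begin{equation}
\label{eq: response}
u_k\in\Sign\big(y_k-w_k(u)\big).
\end{equation}
That is, the agent either obtains its label or pushes towards it as far as the range allows.

\begin{theorem}(Convergence of best responses).
\label{th: BR}
Under Assumptions~\ref{ass: R} and~\ref{ass: U}, a report satisfying~\eqref{eq: response} always exists and is a best response. Suppose that one agent responds at each iteration $i$ and that, for some $T$, every agent responds at least once in any $T$ consecutive iterations. Then, from any initial reports, the reports $u^i$ satisfy $w(u^i)\to\FP(y)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app: BR}.
\end{proof}

By~\eqref{eq: optimality}, $\FP(y)$ is the outcome of a Nash equilibrium of this game, which is the game studied in~\cite{hossain}. Theorems~\ref{th: root} and~\ref{th: minimax} thus show that this equilibrium has the best dimension-free guarantee that any group strategyproof mechanism can offer.

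\subsection{Illustrative examples}
We set $p=2$ in the following examples.

\begin{example}{\emph{(Single-task network).}}
Let $\cC=\{x\one:x\in\mathbb{R}\}$. Then~\eqref{eq: prox} is the proximal operator of $\frac1K\sum_k|x-y_k|$ at $0$. Its closed form~\cite{zgheib,nassif2016} can be written as a median~\cite{li}:
\begin{equation}
x=\med\Big\{y_1,\ldots,y_K,-1,-1+\tfrac2K,\ldots,1-\tfrac2K,1\Big\}.
\end{equation}
We recover the generalized median~\cite{moulin1980} with equally spaced phantom points studied in~\cite{caragiannis}.
\end{example}

\begin{example}{\emph{(Multitask network).}}
Consider an undirected graph with neighborhoods $\cN_k$ and weights $\rho_{k\ell}>0$. Let $R(w)=\frac{\eta}{2K}\sum_{\{k,\ell\}}\rho_{k\ell}(w_k-w_\ell)^2$, where $\eta>0$ and the sum runs over the edges. With $\gamma_k\triangleq(1+\eta\sum_{\ell\in\cN_k}\rho_{k\ell})^{-1}$, consider the decentralized recursion:
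\begin{subequations}
\begin{align}
\psi_{k,i}&=\gamma_k\eta\sum_{\ell\in\cN_k}\rho_{k\ell}\,w_{\ell,i-1},\\
w_{k,i}&=\prox_{\gamma_k|\cdot-y_k|}(\psi_{k,i})\notag\\
&=\med\{\psi_{k,i}-\gamma_k,\ y_k,\ \psi_{k,i}+\gamma_k\}.
\end{align}
\end{subequations}
It contracts the $\ell_\infty$-distance by the factor $1-\min_k\gamma_k$, and its fixed-point equation is the optimality condition of~\eqref{eq: prox}. It therefore converges linearly to $\FP(y)$. Provided that the recursion is executed faithfully, no coalition gains in the limit by entering false labels. By Corollary~\ref{cor: regret}, the excess cost is at most $1/4$ on every graph and for every $\eta$.
\end{example}

\begin{example}{\emph{(High-dimensional regression).}}
\label{ex: hyperplane}
Let $K=M+1$, $y=\theta\one$, and $\cC=\{w:(1+\delta)w_1+w_2+\cdots+w_K=0\}$ with $\delta>0$. Then $J^o(y)\leq\theta^2=\eps$. Agent $1$ has the largest coefficient in the constraint and the smallest leverage score. The rules of~\cite{dekel} and~\cite{huang} therefore place the entire residual on this agent, and their error tends to $(M+1)\eps$ as $\delta\to0$. For $K=10^4$ and $\eps=10^{-2}$, this error is close to $100$. The error of $\FP$ is at most $0.1$, on this and on every other label vector with $J^o(y)\leq10^{-2}$.
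\end{example}

\section{Conclusion}
In this work, we determined the accuracy that group strategyproof regression can guarantee over convex classes when the labels are bounded. A single non-smooth proximal step attains the optimal dimension-free error $\eps^{1/p}$, and Lewis weights attain the optimal error $(M+1)^{p-1}\eps$ when $\eps\leq(M+1)^{-p}$. For larger $\eps$ and finite $M$, our bounds leave a rounding gap smaller than $1/(M+1)$. For randomized or individually strategyproof mechanisms, we obtained the order of the minimax error for all $M$ and $\eps$, but its exact constant only as $\eps\to0$ with $M$ fixed. These lower bounds require truthfulness for all single-peaked utilities, and do not address mechanisms tailored to one known utility, as in~\cite{feldman}.

\appendices
\section{Proof of inequality~\eqref{eq: scalar}}
\label{app: scalar}
The right-hand side of~\eqref{eq: scalar} is affine in $\sigma$, so it suffices to consider $\sigma=\pm1$. By changing the signs of $e$, $d$, and $\sigma$, we may assume that $\sigma=1$ and $e\geq0$. Let $G$ denote the left-hand side. We need to show that:
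\begin{equation}
\label{eq: scalar2}
G\geq d+\beta(d-1)(d+M).
\end{equation}
Assume first that $-M\leq d\leq0$. We have $e\leq|e+d|+M(|d|/M)$, which we view as a sum of $M+1$ terms. Jensen's inequality gives:
\begin{equation}
e^p\leq(M+1)^{p-1}\big(|e+d|^p+M(|d|/M)^p\big).
\end{equation}
Thus, $G\geq-M(|d|/M)^p\geq d$, and~\eqref{eq: scalar2} holds because $(d-1)(d+M)\leq0$.

Assume now that $0<d\leq M$. Since $(e+d)^p\geq e^p+d^p$, we have $G\geq d^p\geq d+(p-1)d\ln d$. It therefore suffices to show that the function:
\begin{equation}
H(d)\triangleq\ln d-\frac{(d-1)(d+M)}{(M+1)d}
\end{equation}
is non-negative on $(0,M]$. This follows from $H(1)=0$ and:
\begin{equation}
H'(d)=\frac{(d-1)(M-d)}{(M+1)d^2}.
\end{equation}

\section{Proof of Theorem~\ref{th: BR}}
\label{app: BR}
We introduce the function:
\begin{equation}
\cL(w,u)\triangleq\frac{\|w-u\|_p^p-\|y-u\|_p^p}{pK}+R(w),
\end{equation}
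and we let $D(u)\triangleq\min_w\cL(w,u)$. The minimum is attained only at $w(u)$, and $D(u)\leq\cL(0,u)\leq1/p$. The vectors $w(u)$ are uniformly bounded, as in~\eqref{eq: bounded}. The function $\cL$ is lower semicontinuous, and $D$, being an infimum of continuous functions, is upper semicontinuous. By considering limit points, we conclude that, for any bounded sequence $z^i$:
\begin{equation}
\label{eq: closed}
u^i\to u,\ \ \cL(z^i,u^i)-D(u^i)\to0\ \ \Longrightarrow\ \ z^i\to w(u).
\end{equation}
In particular, $w(\cdot)$ is continuous.

If neither $u_k=1$ nor $u_k=-1$ satisfies~\eqref{eq: response}, then $y_k-w_k(u)$ changes sign between these two reports, and it vanishes at an intermediate one. A response therefore exists. Next, let $u'$ be obtained from $u$ by increasing entry $k$. Adding the inequalities that express the optimality of $w(u)$ and $w(u')$ gives $\chi(w_k(u))\leq\chi(w_k(u'))$, where $\chi(x)\triangleq|x-u_k|^p-|x-u_k'|^p$ is strictly increasing. Thus, $w_k(u)$ is non-decreasing in $u_k$, and any report satisfying~\eqref{eq: response} is a best response.

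The derivative of $\cL(w,u)$ with respect to $u_k$ is $[\varphi(y_k-u_k)-\varphi(w_k-u_k)]/K$, which has the sign of $y_k-w_k$. Hence, for fixed $w$, every $u_k\in\Sign(y_k-w_k)$ maximizes $\cL$ over this entry. With $w^i\triangleq w(u^i)$, we obtain:
\begin{equation}
D(u^{i-1})\leq\cL(w^i,u^{i-1})\leq\cL(w^i,u^i)=D(u^i).
\end{equation}
The sequence $D(u^i)$ is non-decreasing and bounded, so that $\cL(w^i,u^{i-1})-D(u^{i-1})\to0$. Along any subsequence on which $u^{i-1}$ converges, \eqref{eq: closed} shows that $w^i$ and $w^{i-1}$ have the same limit. By compactness, $w^i-w^{i-1}\to0$.

Finally, let $u^i\to u$ along a subsequence, and fix an agent $k$. Let $i'\leq i$ be the time of its latest response. Then $u_k^i\in\Sign(y_k-w_k^{i'})$ and, since $i-i'<T$, we have $w^{i'}\to w(u)$. The graph of $\Sign$ is closed, so $u$ satisfies~\eqref{eq: response} for every $k$. Together with the optimality condition of~\eqref{eq: ERM}, this is~\eqref{eq: optimality}, and hence $w(u)=\FP(y)$. Every limit point of the bounded sequence $w^i$ is therefore equal to $\FP(y)$.

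\end{document}
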